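# The Median is as Hard as it Looks for Symmetric Networks: Tight Bounds at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of approximating the median of $d$ inputs by neural networks whose weights respect the permutation symmetry of the problem. Arbitrarily small error under the uniform distribution on the unit hypercube requires $\Omega(d^2)$ neurons. This holds at every depth, with unbounded weights, and for every activation definable in an o-minimal structure, including ReLU, sigmoid, softplus and GELU. Comparing all pairs is therefore optimal, although $O(d)$ symmetric neurons suffice for the maximum and $O(d\log d)$ unconstrained neurons suffice for the median. The bound follows from an exact count of pooling operations. For $k\le\lceil d/2\rceil$, approximating the $k$-th largest input takes exactly $k$ pooled sums with one pooling layer, and exactly $\lfloor k/2\rfloor+1$ with unrestricted depth. We also show that the recent linear-size approximation of the median is possible only by breaking symmetry.

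## 1 Introduction

Much recent work on the expressive power of neural networks concerns natural target functions, and order statistics in particular. Safran, Reichman and Valiant [19] approximated the maximum with linear width and depth $O(\log\log d)$. Dutta, Safran and Valiant [9] then treated the median. They gave a network of quadratic size that compares all pairs of inputs and reaches any accuracy by scaling its weights. They also gave a constant-depth network of linear size with error $\exp(-d^{\Omega(1)})$. They asked whether the median is strictly harder than the maximum, and whether their error floor can be removed.

Their two networks differ in another respect. The quadratic one treats all inputs alike. The linear one samples inputs by position and hashes their indices. In practice, symmetric functions are usually learned with architectures that cannot do this, such as Deep Sets [25], PointNet [16] and attention with inducing points [13]. These apply a shared map to every input and exchange information only by pooling. Such architectures can find the maximum, since $\beta^{-1}\log\sum_i e^{\beta x_i}$ converges to it. For the median, Wagstaff et al. [22] observed experimentally that the required number of pooled features grows roughly linearly with $d$. This leads to our question: can depth, large weights or a suitable activation make the median easy for a symmetric network?

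In this paper, we show that they cannot, and we compute exactly how much pooling each order statistic needs. Depth saves a factor of two and no more.

After listing our contributions and discussing related work, we introduce our model in Section 2. Section 3 gives upper bounds, Section 4 gives matching lower bounds, and Section 5 concludes. Full proofs are in the appendices.

### Our contributions

Below, $k$ is the position of the target rank counted from the nearer end, so $k=1$ for the maximum and $k=\lceil d/2\rceil$ for the median.

- A fixed architecture needs exactly $\lfloor k/2\rfloor+1$ pooled sums to reach arbitrary accuracy, and exactly $k$ if it has one pooling layer (Corollary 4.3). The lower bounds allow arbitrary computation on the pooled values.
- The lower bounds extend to every continuous estimator that ignores a given number of outliers when the other inputs agree (Theorem 4.2).
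- Every permutation-equivariant network needs $d\lfloor k/2\rfloor$ neurons for arbitrary accuracy (Theorem 4.4), and $O(dk)$ softplus neurons suffice (Theorem 3.3). For equivariant networks this answers both questions of [9]: the median is harder than the maximum by a factor of order $d$, and linear size forces error $\Omega(d^{-2})$.
- For common activations we give explicit rates (Theorem 4.5). The accuracy that [9] reaches with $O(d)$ neurons requires $d^{1+\Omega(1)}$ equivariant neurons.

### Additional related work

**The latent dimension of Deep Sets.** With one pooling layer and a continuous encoder, $d$ sums are necessary to represent the maximum exactly [22]. Wagstaff et al. [23] note that one sum suffices to approximate it, and construct a different function whose uniform approximation needs $d$ sums. Zweig and Bruna [26] prove exponential lower bounds for sets of high-dimensional vectors, with analytic activations and again one pooling layer. To our knowledge, a linear lower bound for approximating the median in $L_2$ was not known even for one pooling layer.

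**The cost of symmetry.** Siegel et al. [20] show that equivariant and unconstrained networks have the same approximation rates on Hölder classes, and suggest that a finer analysis may reveal gaps. The median gives such a gap. A recent preprint [5] studies universality and hardness for invariant architectures through circuits with norm-bounded aggregation; we impose no norm bounds. Without symmetry, a sorting network [1] computes the median exactly with $O(d\log d)$ ReLU neurons. The super-linear width lower bounds of [9, 18] for exact computation apply at depth at most $\log_2\log_2 d$.

**Techniques.** O-minimality has been used to bound sample complexity [10, 12] and to construct injective sums [2]. Our reduction from equivariant networks to pooling uses the small-index subgroup argument familiar from symmetric circuits [6]. Our adversary resembles those for multi-pass selection [15], but it faces real-valued measurements of unlimited precision. The proof of Theorem 4.5 uses round elimination [14].

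## 2 Preliminaries and notation

**Notations.** We write $\mathcal R_r(\mathbf x)$ for the $r$-th smallest entry of $\mathbf x\in\mathbb R^d$, and $\operatorname{med}=\mathcal R_{\lceil d/2\rceil}$. Throughout,
$$k=\min\{r,\,d+1-r\}.$$
The uniform distribution on $S$ is $\mathcal U(S)$, and $[z]_+=\max\{0,z\}$. A cube is a closed $\ell_\infty$ ball, written $Q(\mathbf c,\rho)$. Lipschitz constants refer to the $\ell_\infty$ norm.

**Definable functions.** We fix an o-minimal expansion of the real field that contains the exponential function [8], and call its sets and functions *definable*. The reader may take the Pfaffian closure of the real field [21]. It contains division, $\exp$, $\log$, the threshold function, ReLU, sigmoid, tanh, softplus and GELU. A family $\mathcal F=\{\phi_\theta:\theta\in\mathbb R^P\}$ is definable if $(\theta,y)\mapsto\phi_\theta(y)$ is. A fixed finite architecture with definable activations gives a definable family as its weights range over all real values.

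**Neural networks.** We consider feed-forward networks with an affine output neuron. The *size* is the number of hidden neurons. A network is *equivariant* if the action of the symmetric group $S_d$ on the inputs extends to an action on the neurons of each layer that preserves all weights, biases and activations. Neurons may thus be indexed by inputs, by pairs of inputs, or by any other set on which $S_d$ acts. Our lower bounds allow skip connections.

**Pooling schemes.** Let $\mathcal F$ be a definable family of functions $\mathbb R\to\mathbb R$. A *$K$-sum scheme* over $\mathcal F$ computes
$$s_j=\sum_{i=1}^d\phi_{\theta_j(s_1,\dots,s_{j-1})}(x_i),\qquad j=1,\dots,K,$$
and outputs $g(s_1,\dots,s_K)$. Here $\theta_j$ and $g$ are arbitrary Borel maps. The scheme is *non-adaptive* if every $\theta_j$ is constant, as in Deep Sets with one pooling layer and latent dimension $K$. General schemes include stacked pooling layers and attention pooling, whose numerators and denominators are sums.

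**Approximation error.** The error of a network or scheme $\mathcal N$ on a target $f$ is
$$\operatorname{err}(\mathcal N,f)=\mathbb E_{\mathbf x\sim\mathcal U([0,1]^d)}\big[(\mathcal N(\mathbf x)-f(\mathbf x))^2\big].$$
We say that $f$ is *approximable with $K$ sums* if, for some definable family, the infimum of this error over $K$-sum schemes is zero. The shared encoder may therefore be arbitrarily large and may depend on $d$, but only its weights may depend on the accuracy.

Some restriction of this kind is necessary. The single sum $\sum_i(d+1)^{\lfloor Nx_i\rfloor}$ encodes a histogram with $N$ bins, and so approximates every continuous symmetric function as $N\to\infty$.

## 3 Symmetric approximation of order statistics

The results of this section are proved in Appendix A.

### 3.1 One pooling layer and $k$ sums

**Theorem 3.1.** *The function $\mathcal R_r$ is approximable with $k$ non-adaptive sums.*

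This combines two known devices: power sums [25], and the smoothing of top-$k$ sums by elementary symmetric polynomials [4].

### 3.2 Many pooling layers and $\lfloor k/2\rfloor+1$ sums

It may seem that each sum can eliminate only one input. In fact, every sum after the first can eliminate two.

**Theorem 3.2.** *The function $\mathcal R_r$ is approximable with $\lfloor k/2\rfloor+1$ sums.*

Once $s=\sum_i e^{\beta x_i}$ is known, the encoder can recognize the largest input. At that input it can evaluate $s-e^{\beta x_i}$, which reveals the second largest. In the next sum, the largest input contributes a term that cancels the contribution of the second largest. That sum is then dominated by the third largest input. The construction uses very large weights, and its purpose is to show that our lower bound is exact.

### 3.3 Equivariant networks of size $O(dk)$

**Theorem 3.3.** *For every $\epsilon>0$ there is an equivariant softplus network $\mathcal N$ of depth $O(k)$ and width $O(d)$ with $\operatorname{err}(\mathcal N,\mathcal R_r)\le\epsilon$. The implied constants are absolute.*

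In particular, constant depth and linear width suffice for the maximum, with no error floor.

## 4 Lower bounds for computing the median

### 4.1 The number of sums

We use just one property of the median, known in robust statistics as the exact fit property [17].

**Definition 4.1.** Let $0\le q<d$. A continuous function $f:[0,1]^d\to\mathbb R$ is *$q$-robust* if $f(\mathbf x)=t$ whenever at least $d-q$ entries of $\mathbf x$ equal $t$.

The function $\mathcal R_r$ is $(k-1)$-robust. A mean that trims or winsorizes $q$ entries at each end is $q$-robust. Our main theorem applies to all such functions.

**Theorem 4.2.** *Let $f$ be $q$-robust, let $\mathcal F$ be a definable family, and let $K\ge1$.*

1. *If $2K-1\le q$, there is $c>0$ such that every $K$-sum scheme over $\mathcal F$ has error at least $c$ on $f$.*
2. *If $K\le q$, the same holds for non-adaptive schemes.*

**Corollary 4.3.** *The least number of sums with which $\mathcal R_r$ is approximable is exactly $\lfloor k/2\rfloor+1$. For non-adaptive schemes it is exactly $k$.*

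The corollary follows by taking $q=k-1$ and using Theorems 3.1 and 3.2, since a constant output has positive error.

For continuous architectures, the lower bounds also cover max pooling, with each maximum counted as one sum. Indeed, if each maximum is replaced by a log-sum-exp with parameter $\beta$, the outputs converge uniformly as $\beta\to\infty$, and $c$ does not depend on $\beta$.

#### Proof sketch of Theorem 4.2

Counting dimensions is not enough. A single sum has fibers of dimension $d-1$, yet the maximum can be nearly constant on them. We must show that the target varies along fibers by an amount, and with a probability, that do not depend on the weights.

We maintain a set of *hidden* inputs that are independent and uniform on a common interval. The other inputs move so as to keep all previous sums fixed. When a new sum is requested, we give up a hidden input and place it where the sum is more sensitive than at the remaining hidden inputs. It can then compensate for their motion at bounded speed, however large the weights are. O-minimality provides a region of definite size on which this is possible.

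The difficulty is that the new sum can read the earlier compensating inputs, whose positions carry information about the hidden ones. Theorem 3.2 exploits exactly this. We therefore divide the compensation between two groups of inputs, called *masks*, as in additive secret sharing. Either mask can be moved to a favorable position while the other preserves the earlier sums. Each new sum adds one input to each mask, except for the last sum, which needs only one mask. After $K$ sums, $d-2K+1$ inputs remain hidden, and a robust function follows their location. Appendix C contains the proof.

### 4.2 The number of neurons

In an equivariant network with fewer than $\binom d2$ neurons, inputs can interact only through sums (Lemma B.3). This gives the following bound, proved in Appendix D.

**Theorem 4.4.** *Let $\Sigma$ be a finite set of definable activations and let $K\ge1$. There is $c=c(\Sigma,K)>0$ such that the following holds whenever $d\ge9$ and $k\ge2K$. Every equivariant network $\mathcal N$ with activations in $\Sigma$ and size less than $Kd$ satisfies*
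$$\operatorname{err}(\mathcal N,\mathcal R_r)\ge c/d^2.$$

Taking $K=\lfloor k/2\rfloor$ shows that arbitrary accuracy for the median requires $(1/4-o(1))d^2$ neurons. The all-pairs network of [9, Theorem 3.1] is equivariant and has depth 3 and size $O(d^2)$. Up to a constant factor, it is therefore optimal among equivariant networks of all depths.

Taking $K$ constant shows that linear size forces error $\Omega(d^{-2})$, the order of the squared gap between neighboring inputs. In contrast, [9, Theorem 3.3] achieves error $\exp(-d^{\Omega(1)})$ at linear size without equivariance.

The constant in Theorem 4.4 is not explicit. A different argument, given in Appendix E, provides a rate.

**Theorem 4.5.** *Let $K\ge1$ and $k>100K^3$. Let $\mathcal N$ be an equivariant network of size less than $Kd$ whose activations are all ReLU, or all among sigmoid, tanh and softplus. Then*
$$\operatorname{err}(\mathcal N,\mathcal R_r)\ge d^{-2}\,2^{-O(K^6)}.$$

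For the median, error $d^{-3}$ thus requires size $\Omega(d\log^{1/6}d)$, and error $\exp(-d^{\Omega(1)})$ requires size $d^{1+\Omega(1)}$.

## 5 Summary and future work

We have found the exact number of pooled sums needed to approximate each order statistic. As a consequence, the equivariant softplus size needed for arbitrary accuracy grows from linear for the maximum to quadratic for the median. Small networks for the median must break the symmetry of their inputs.

Three questions remain. The first is the best exponent in Theorem 4.5, and the accuracy at which quadratic size becomes necessary. The second is how the number of sums falls from $k$ to $\lfloor k/2\rfloor+1$ as pooling layers are added. The third is whether our argument extends to global sums over pairs or larger tuples, where a single term can read both masks.

## A Upper bounds proofs

Let $z_1\ge\dots\ge z_d$ be the sorted inputs. Replacing $x_i$ by $1-x_i$ if necessary, we may assume that the target is $z_k$. An input is *$\delta$-separated* if its entries differ pairwise by at least $\delta$. This has probability at least $1-d^2\delta$.

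### A.1 Proof of Theorem 3.1

By Newton's identities, the sums $\sum_i e^{j\beta x_i}$ for $j=1,\dots,k$ determine the elementary symmetric polynomials $E_0=1,E_1,\dots,E_k$ of the numbers $e^{\beta x_i}$. Each $E_j$ has at most $2^d$ terms, the largest being $e^{\beta(z_1+\dots+z_j)}$. Hence $\beta^{-1}\log(E_k/E_{k-1})$ is within $d/\beta$ of $z_k$. Let $\beta\to\infty$. ∎

### A.2 Proof of Theorem 3.2

Let $K=\lfloor k/2\rfloor+1$, $\beta_K=\delta^{-1}\log8$ and $\beta_j=2\beta_{j+1}e^{\beta_{j+1}}$. Put $s_1=\sum_i e^{\beta_1x_i}$ and $s_{j+1}=\sum_i\phi_{j+1}(x_i)$, where
$$\phi_{j+1}(y)=\begin{cases}e^{\beta_{j+1}y}&\text{if }e^{\beta_jy}\le s_j/2,\\ -|s_j-e^{\beta_jy}|^{\beta_{j+1}/\beta_j}&\text{if }s_j/2<e^{\beta_jy}\le2s_j,\\ 0&\text{otherwise.}\end{cases}$$
These functions lie in one definable family.

Write $S_j(l)=\sum_{i\ge l}e^{\beta_jz_i}$. On $\delta$-separated inputs, $S_j(l)/e^{\beta_jz_l}\in[1,8/7]$. Since $e^{\beta_jz_l}\ge1$, every number within $1/2$ of $S_j(l)$ has the form $\alpha e^{\beta_jz_l}$ with $\alpha\in[1/2,2)$.

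We claim that $|s_j-S_j(2j-1)|\le1/2$. This is clear for $j=1$. Assume it for some $j<K$. Then $z_{2j-1}$ falls in the second case above, smaller inputs fall in the first, and larger inputs fall in the third. Moreover, $s_j-e^{\beta_jz_{2j-1}}$ is within $1/2$ of $S_j(2j)$, so it equals $\alpha e^{\beta_jz_{2j}}$ with $\alpha\in[1/2,2)$. With $u=\beta_{j+1}/\beta_j$, we get
$$s_{j+1}=S_{j+1}(2j+1)+(1-\alpha^u)\,e^{\beta_{j+1}z_{2j}}.$$
Since $|1-\alpha^u|\le u=e^{-\beta_{j+1}}/2$, the claim follows.

If $k$ is odd, then $k=2K-1$. If $k$ is even, replace the second case of $\phi_K$ by $0$, so that $s_K=S_K(2K-2)=S_K(k)$. In both cases $\beta_K^{-1}\log s_K$ is within $\delta$ of $z_k$. Output this number clipped to $[0,1]$, or $0$ if $s_K\le0$. The error is at most $\delta^2+d^2\delta$. ∎

### A.3 Proof of Theorem 3.3

We first use ReLU and exponential neurons. Let $\chi(z)=[z]_+-[z-1]_+$, $\beta=\delta^{-1}\log3$ and $y_i=2e^{\beta x_i}$. Repeat the following $k$ times:
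$$b_i\leftarrow\chi\Big(2y_i-\sum_jy_j\Big),\qquad y_i\leftarrow[y_i-2e^\beta b_i]_+.$$
On a $\delta$-separated input, the largest remaining $y_i$ is at least $2$ and at least twice the sum of the others. So $\mathbf b$ is its indicator, and the update sets it to zero. The output $\chi(\sum_i[x_i+b_i-1]_+)$ then equals $z_k$. It always lies in $[0,1]$, so the error is at most $d^2\delta$.

This network is equivariant, with depth $O(k)$ and width $O(d)$. For the softplus $\sigma(z)=\log(1+e^z)$, we have $\sigma(\lambda z)/\lambda\to[z]_+$ and $e^\lambda\sigma(z-\lambda)\to e^z$ locally uniformly as $\lambda\to\infty$. Replacing each neuron accordingly preserves equivariance and changes the output arbitrarily little on $[0,1]^d$. ∎

## B Technical auxiliary lemmas

We use the following standard facts [8].

- Sets and functions given by first-order formulas in definable ones are definable, and they are Borel. This includes derivatives and unique solutions of definable equations.
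- The sets in a definable family have a bounded number of connected components.
- The boundary of a definable set has measure zero. So does the set of points near which a definable function is not $C^1$.

**Lemma B.1.** *Fix a definable family of sets $A_\theta\subseteq\mathbb R^n$ and a definable family of functions $F_\theta:\mathbb R^n\to\mathbb R$. There are $c,C>0$ such that, for every $\theta$, every cube $Q$ of radius $\rho$ contains a cube $Q'$ of radius $c\rho$ with these properties:*

1. *$Q'$ lies in $A_\theta$ or in its complement.*
2. *$F_\theta$ is $C^1$ near $Q'$ and has constant sign in $\{-,0,+\}$ on $Q'$.*
3. *If $|F_\theta|\le1$ on $Q$, then $F_\theta$ is $(C/\rho)$-Lipschitz on $Q'$.*

*Proof.* The properties pass to subcubes, so we may obtain them in succession. By adding affine maps to the parameters, we may assume $Q=[0,1]^n$.

The first property follows from a standard grid count (cf. [24]). Take a grid of mesh $1/N$ with no vertex on $\partial A_\theta$. If a grid cube meets $\partial A_\theta$, consider a face of least dimension $j\ge1$ that meets it. The relative boundary of this face misses $\partial A_\theta$. Hence the face contains a whole component of the intersection of $\partial A_\theta$ with the flat that it spans. There are $O(N^{n-j})$ such flats, each with $O(1)$ components. So $O(N^{n-1})$ grid cubes in $Q$ meet $\partial A_\theta$, uniformly in $\theta$. For large $N$, one of the at least $(N-1)^n$ grid cubes in $Q$ misses it.

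For the second property, apply the first to the set where $F_\theta$ is locally $C^1$, and then to its sign sets. For the third, apply it to the sets $\{\pm\partial_iF_\theta>\tau\}$, with $\tau$ an additional parameter. The side length $\ell$ of the resulting cube does not depend on $\tau$. If $\tau>2/\ell$, the cube cannot lie in any of these sets, because $|F_\theta|\le1$. ∎

A *restriction* of a scheme to $n$ inputs fixes the other $d-n$ inputs, substitutes $a+by_i$ for the remaining ones, where $[a,a+b]\subseteq[0,1]$, and applies $z\mapsto(z-a)/b$ to the output. The contribution of the fixed inputs can be absorbed into the Borel maps. A restriction of a $K$-sum scheme over $\mathcal F$ is therefore a $K$-sum scheme over the definable family $\mathcal F^*=\{y\mapsto\phi_\theta(a+by)\}$.

**Lemma B.2.** *Let $h<k$ and $n=2h+1$. If every restriction of a scheme to $n$ inputs has error at least $c$ on the median, then the scheme has error at least $c/d^2$ on $\mathcal R_r$.*

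*Proof.* Condition on the order statistics whose ranks lie outside $[r-h,r+h]$. Let $a=\mathcal R_{r-h-1}$ and $a+b=\mathcal R_{r+h+1}$, where $\mathcal R_0=0$ and $\mathcal R_{d+1}=1$. The remaining values are distributed, as a multiset, like $n$ independent uniform points of $[a,a+b]$. Their median is $\mathcal R_r$, so the conditional error is at least $cb^2$. Finally, $\mathbb E b^2\ge(\mathbb Eb)^2=\big(\frac{n+1}{d+1}\big)^2\ge d^{-2}$. ∎

**Lemma B.3.** *Let $d\ge9$ and $Kd\le\binom d2$. An equivariant network with activations in $\Sigma$ and size less than $Kd$ computes a $K$-sum scheme. For any fixed values of the sums, the summed functions are the identity and the neurons of a single one-input network with fewer than $K$ neurons and activations in $\Sigma$.*

*Proof.* For $d\ge9$, every proper subgroup of the alternating group $A_d$ of index less than $\binom d2$ is a point stabilizer [7, Theorem 5.2A]. So each $A_d$-orbit of neurons is either a fixed neuron or a *channel* of $d$ neurons indexed by the inputs. Counting the input layer, there are at most $K$ channels.

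Since $A_d$ is 2-transitive, the weight from neuron $i'$ of one channel to neuron $i$ of another depends only on whether $i=i'$. Weights between a channel and a fixed neuron do not depend on $i$. Hence the fixed neurons, including the output, are functions of the totals of earlier channels. Neuron $i$ of channel $j$ has value
$$h_{j,i}=\sigma_j\Big(\sum_{l<j}\alpha_{jl}h_{l,i}+\beta_j\Big),$$
where $\beta_j$ is a Borel function of the totals of earlier channels. The channel totals are the required sums. We repeat one if there are fewer than $K$. ∎

## C Proof of Theorem 4.2

Fix $d$ and $\mathcal F$.

### C.1 States

**Definition C.1.** A *state of order $p$* has $m=d-2p$ hidden coordinates. It consists of

- an interval $J=[t-R,t+R]\subseteq[0,1]$;
- a 1-Lipschitz map $w:J\to\mathbb R^p$ with $w(t)=0$;
- two *masks* $\zeta_1,\zeta_2$, which map $Q(0,2dR)\subseteq\mathbb R^p$ to $[0,1]^p$.

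To sample from the state, draw $\mathbf v_1\sim\mathcal U(Q(0,R))$ and $\mathbf z\sim\mathcal U(J^m)$ independently, and define $\mathbf v_2$ by
$$\mathbf v_1+\mathbf v_2+\sum_{i=1}^m w(z_i)=0.\tag{1}$$
The first $2p$ coordinates of the sample are those of $\zeta_1(\mathbf v_1)$ and $\zeta_2(\mathbf v_2)$, interleaved. Its last $m$ coordinates are $\mathbf z$.

A class of states of order $p$ is *uniform* if $R$ is bounded below by a positive constant and $w,\zeta_1,\zeta_2$ belong to fixed definable families. The distribution $\mathcal U([0,1]^d)$ is a state of order $0$.

A distribution on $[0,1]^d$ is *$(m,R)$-hiding* if its last $m$ coordinates are independent and uniform on one interval of length at least $2R$.

### C.2 Fixing one more sum

**Lemma C.2.** *Let $\mathcal S$ be a uniform class of order $p$ with $m=d-2p\ge2$. For every state in $\mathcal S$, with distribution $\mu$, and every $\phi\in\mathcal F$, there is a random distribution $\mu_\omega$ such that*
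$$\mathbb E_\omega\mu_\omega\le C\mu,$$
*and $\sum_i\phi(x_i)$ is almost surely constant under each $\mu_\omega$. We can arrange either of the following.*

*(a) If $m\ge3$, each $\mu_\omega$ is the distribution of a state in a uniform class $\mathcal S'$ of order $p+1$.*

*(b) Each $\mu_\omega$ is $(m-1,R')$-hiding.*

*Here $C$, $\mathcal S'$ and $R'>0$ depend only on $\mathcal S$, $\mathcal F$ and $d$.*

*Proof.* Call a bound *uniform* if it depends only on $\mathcal S$, $\mathcal F$ and $d$. We first prove (a). Name the hidden coordinates $y_1,y_2,z_1,\dots,z_{m-2}$. For $a\in\{1,2\}$, put
$$F_a(\mathbf v)=\sum_{j=1}^p\phi(\zeta_a(\mathbf v)_j),\qquad \psi_a(\mathbf v,y)=\phi'(y)-\langle\nabla F_a(\mathbf v),w'(y)\rangle.$$
Thus $F_a$ is the contribution of mask $a$ to the new sum. The function $\psi_a$ is the rate at which that sum changes when a hidden coordinate moves and mask $a$ preserves (1). Both lie in fixed definable families.

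**Step 1: A good cube for one mask.** Call a cube $V\times Y\times Z\subseteq Q(0,2dR)\times J\times J$ *good for $a$* if

- $F_a$ is $C^1$ near $V$, and $w,\phi$ are $C^1$ near $Y\cup Z$;
- $\psi_a$ has constant sign on $V\times Y$;
- $|\psi_a(\mathbf v,z)|\le|\psi_a(\mathbf v,y)|$ on the cube;
- the ratio $\gamma_a(\mathbf v,y,z)=\psi_a(\mathbf v,z)/\psi_a(\mathbf v,y)$, with $0/0=0$, is $\Lambda$-Lipschitz on the cube, for a uniform $\Lambda$.

Every cube of the form $V_0\times I\times I$ in this domain, with radius uniformly bounded below, contains a good cube with radius uniformly bounded below. To see this, use Lemma B.1 to shrink $V_0$ and $I$ until the smoothness conditions hold, keeping their radii equal. Next apply it to the set $\{|\psi_a(\mathbf v,z)|\le|\psi_a(\mathbf v,y)|\}$. If the resulting cube lies in the complement, swap its last two factors. Now $|\gamma_a|\le1$, and further applications give the constant sign and the Lipschitz bound.

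**Step 2: Compatible cubes for both masks.** Find a good cube for mask 1 inside $Q(0,R)\times J\times J$, with center $(\mathbf v^*,\bar y_1,z^*)$ and radius $\rho_1$. Put
$$\mathbf v^\circ=-\mathbf v^*-w(\bar y_1)-(m-1)w(z^*),\qquad\varepsilon=\rho_1/(4d).$$
The cube of radius $\varepsilon$ about $(\mathbf v^\circ,z^*,z^*)$ lies in the domain, since $(m+2)R\le2dR$. Inside it, find a good cube for mask 2, with center $(\bar{\mathbf v}_2,\bar y_2,\bar t)$ and radius $\rho\le\varepsilon$. Define $\bar{\mathbf v}_1$ by
$$\bar{\mathbf v}_1+w(\bar y_1)+\bar{\mathbf v}_2+w(\bar y_2)+(m-2)w(\bar t)=0.\tag{2}$$
Then $\|\bar{\mathbf v}_1-\mathbf v^*\|_\infty\le m\varepsilon\le\rho_1/4$ and $|\bar t-z^*|\le\varepsilon$. So the cube of radius $\rho$ about $(\bar{\mathbf v}_1,\bar y_1,\bar t)$ lies inside the first good cube. For both values of $a$, the cube of radius $\rho$ about $(\bar{\mathbf v}_a,\bar y_a,\bar t)$ is therefore good for $a$, and $\rho$ is uniformly bounded below.

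**Step 3: New coordinates.** Let $Z=[\bar t-\rho,\bar t+\rho]$ and $G=(w,\phi):Z\to\mathbb R^{p+1}$. From the compact set $G'(Z)$, choose a basis of its span with maximal volume, that is, a barycentric spanner [3]. By Cramer's rule, every $G'(z)$ has coefficients in $[-1,1]$ in this basis. Padding with zero functionals, we obtain points $t_1,\dots,t_{p+1}\in Z$ and linear functionals $\ell_j$ with
$$G'(z)=\sum_j\ell_j(G'(z))\,G'(t_j),\qquad|\ell_j(G'(z))|\le1.$$
Set $\tilde w_j(z)=\ell_j(G(z)-G(\bar t))$. Then $\tilde w$ is 1-Lipschitz and $\tilde w(\bar t)=0$. Let $A$ be the matrix with columns $w'(t_j)$, and let $b_j=\phi'(t_j)$. Integration gives
$$w(z)=w(\bar t)+A\tilde w(z),\qquad\phi(z)=\phi(\bar t)+\langle\mathbf b,\tilde w(z)\rangle\qquad(z\in Z).\tag{3}$$
The entries of $A$ lie in $[-1,1]$. We will need no bound on $\mathbf b$.

**Step 4: Extending a mask.** Put
$$\bar{\mathbf u}_a=\bar{\mathbf v}_a+w(\bar y_a),\qquad H_a(\mathbf u,y)=F_a(\mathbf u-w(y))+\phi(y),\qquad\kappa=\min\{\rho/8,1/\Lambda\}.$$
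Let $(\mathbf u,y^0)$ be within $\rho/4$ of $(\bar{\mathbf u}_a,\bar y_a)$, and let $\xi\in\mathbb R^{p+1}$ satisfy $\|\xi\|_1\le\kappa$. For $\tau\in[0,1]$, solve
$$\dot y=\sum_j\xi_j\,\gamma_a(\mathbf v,y,t_j),\qquad\text{where }\mathbf v=\mathbf u+\tau A\xi-w(y),\qquad y(0)=y^0.$$
Since $|\dot y|\le\kappa$, we have $|y-\bar y_a|\le3\rho/8$ and $\|\mathbf v-\bar{\mathbf v}_a\|_\infty\le3\rho/4$. So the solution stays in the good cube. The right-hand side is 1-Lipschitz in $y$. Hence $\eta_a(\mathbf u,y^0,\xi):=y(1)$ is well defined, and by Grönwall's inequality the map $y^0\mapsto\eta_a$ contracts distances by a factor of at most $e$.

Along the solution,
$$\frac{\mathrm d}{\mathrm d\tau}H_a(\mathbf u+\tau A\xi,y)=\langle\nabla F_a(\mathbf v),A\xi\rangle+\psi_a(\mathbf v,y)\dot y=\sum_j\xi_j\big(\langle\nabla F_a(\mathbf v),w'(t_j)\rangle+\psi_a(\mathbf v,t_j)\big)=\langle\mathbf b,\xi\rangle.$$
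Therefore
$$H_a(\mathbf u+A\xi,\eta_a)=H_a(\mathbf u,y^0)+\langle\mathbf b,\xi\rangle.\tag{4}$$

If the constant sign of $\psi_a$ is zero, then $\eta_a=y^0$. Otherwise $H_a(\mathbf u+A\xi,\cdot)$ is strictly monotone on $|y-\bar y_a|\le3\rho/8$, and $\eta_a$ is the unique solution of (4) there. In both cases $\eta_a$ belongs to a fixed definable family, whose parameters include $A$ and $\mathbf b$.

**Step 5: The new states.** Draw $\omega=(\mathbf u_1,y_1^0,y_2^0)$ uniformly from the cube of radius $\rho/4$ about $(\bar{\mathbf u}_1,\bar y_1,\bar y_2)$. Put $\mathbf u_2=-\mathbf u_1-(m-2)w(\bar t)$, which is within $\rho/4$ of $\bar{\mathbf u}_2$ by (2). The new state has center $\bar t$, radius $\tilde R=\kappa/(2d^2)$, map $\tilde w$, and masks
$$\tilde\zeta_a(\xi_a)=(\zeta_a(\mathbf v_a),y_a),\qquad\text{where }y_a=\eta_a(\mathbf u_a,y_a^0,\xi_a),\quad\mathbf v_a=\mathbf u_a+A\xi_a-w(y_a).$$
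These are defined for all vectors $\xi_a\in Q(0,2d\tilde R)$, since then $\|\xi_a\|_1\le\kappa$. The states obtained in this way form a uniform class.

A sample from the new state satisfies $\xi_1+\xi_2+\sum_i\tilde w(z_i)=0$. By (3),
$$\mathbf v_1+\mathbf v_2+w(y_1)+w(y_2)+\sum_iw(z_i)=\mathbf u_1+\mathbf u_2+(m-2)w(\bar t)=0.$$
It is therefore the input that the old state builds from $(\mathbf v_1,y_1,y_2,\mathbf z)\in Q(0,R)\times J^m$. By (3) and (4), the new sum equals
$$\sum_{a=1}^2H_a(\mathbf u_a+A\xi_a,y_a)+\sum_i\phi(z_i)=\sum_{a=1}^2H_a(\mathbf u_a,y_a^0)+(m-2)\phi(\bar t),$$
which depends only on $\omega$.

It remains to compare measures. The pair $(\xi_1,\mathbf z)$ is independent of $\omega$ and determines $\xi_2$. Given this pair, Step 4 shows that $(\mathbf u_1,y_1,y_2)$ has density at most $e^2(2/\rho)^{p+2}$. The shear $(\mathbf u_1,y_1,y_2)\mapsto(\mathbf v_1,y_1,y_2)$ preserves volume. Hence $(\mathbf v_1,y_1,y_2,\mathbf z)$ has density at most
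$$e^2(2/\rho)^{p+2}(2\tilde R)^{-(m-2)},$$
which is uniformly bounded. Under the old state, its density on $Q(0,R)\times J^m$ is $(2R)^{-(p+m)}\ge1$. This proves (a).

**Step 6: Part (b).** Name the hidden coordinates $y_1,z_1,\dots,z_{m-1}$. Take a good cube for mask 1 inside $Q(0,R)\times J\times J$, with center $(\bar{\mathbf v}_1,\bar y_1,\bar t)$ and radius $\rho$. Carry out Steps 3 and 4 for $a=1$. Draw $\omega=(\mathbf u_1,y_1^0)$ as before, and draw the $z_i$ independently and uniformly from $[\bar t-\tilde R,\bar t+\tilde R]$. Put $\xi_1=-\sum_i\tilde w(z_i)$, and define $y_1$ and $\mathbf v_1$ as in Step 5. Let $\mu_\omega$ be the law of the input that the old state builds from $(\mathbf v_1,y_1,\mathbf z)$.

By (1) and (3), $\mathbf v_2=-\mathbf u_1-(m-1)w(\bar t)$ depends only on $\omega$. So does the new sum, which equals $H_1(\mathbf u_1,y_1^0)+F_2(\mathbf v_2)+(m-1)\phi(\bar t)$. As in Step 5, the density of $(\mathbf v_1,y_1,\mathbf z)$ is at most $e(2/\rho)^{p+1}(2\tilde R)^{-(m-1)}$. Each $\mu_\omega$ is $(m-1,\tilde R)$-hiding. ∎

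### C.3 Adaptive schemes

First consider a constant output under an $(m,R)$-hiding distribution with $m\ge d-q$. By uniform continuity, choose $\delta\in(0,R]$ such that moving the input by at most $\delta$ changes $f$ by at most $R/2$. For either endpoint of the hiding interval, all hidden coordinates lie within $\delta$ of it with probability at least $\delta^d$. On that event, robustness places $f$ within $R/2$ of the endpoint. The constant is at distance at least $R$ from one of the endpoints, so its mean squared error is at least $\delta^dR^2/4$.

Now let $2K-1\le q$. We prove the following statement for $p=K-1,\dots,0$:

> For every uniform class of order $p$ there is $c>0$ such that every $(K-p)$-sum scheme over $\mathcal F$ has mean squared error at least $c$ under every state in the class.

Let $\phi$ be the first function that the scheme sums. If $p=K-1$, apply Lemma C.2(b). Under each $\mu_\omega$ the output is constant, and $d-2K+1\ge d-q$ coordinates are hidden. So the preceding bound applies. If $p<K-1$, apply Lemma C.2(a). Under each $\mu_\omega$ the scheme agrees with a $(K-p-1)$-sum scheme, so the induction hypothesis applies. In both cases, the inequality $\mathbb E_\omega\mu_\omega\le C\mu$ transfers the bound to $\mu$ at the cost of a factor $C$.

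The case $p=0$ proves part 1. ∎

### C.4 Non-adaptive schemes

Let $\Phi:[0,1]\to\mathbb R^K$ list the summed functions, where $K\le q$. All constants below depend only on $\mathcal F$, $K$, $d$ and $f$.

By Lemma B.1, $\Phi$ is $C^1$ on an interval $I$ of constant length. Among any $K+1$ vectors in $\mathbb R^K$, one is a combination of the others with coefficients in $[-1,1]$. Applying Lemma B.1 in $I^{K+1}$ and permuting coordinates, we get a cube $Y\times Z$ on which
$$\Phi'(z)=\sum_{j=1}^K\lambda_j(\mathbf y,z)\,\Phi'(y_j),\qquad|\lambda_j|\le1.$$
Choose the solution $\lambda$ of least Euclidean norm, which is definable. After shrinking again, $\lambda$ has a bounded Lipschitz constant, and the cube has center $(\bar{\mathbf y},t)$ and constant radius $\rho$.

On $Y\times Z^{d-K}$, the flow
$$\dot z_i=1,\qquad\dot{\mathbf y}=-\sum_i\lambda(\mathbf y,z_i)$$
preserves all $K$ sums. Let $U$ be the cube of radius $\delta\le\rho/2$ about $(\bar{\mathbf y},t,\dots,t)$. The flow map $\Psi$ at time $\tau=\rho/(2d)$ is defined on $U$ and is bi-Lipschitz with bounded constants.

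For a small constant $\delta$, robustness and uniform continuity place $f$ within $\tau/4$ of $t$ on $U$, and within $\tau/4$ of $t+\tau$ on $\Psi(U)$. The scheme has the same output at $\mathbf x$ and $\Psi(\mathbf x)$, so its squared errors at these two points add up to at least $\tau^2/8$. Integrating over $U$ proves part 2. ∎

## D Proof of Theorem 4.4

We have $K\le k/2\le(d-1)/2$, so Lemma B.3 applies. The network computes a $K$-sum scheme over a definable family $\mathcal F$ that depends only on $\Sigma$ and $K$.

Let $h=2K-1<k$ and $n=2h+1$. The median of $n$ inputs is $h$-robust. By Theorem 4.2, every $K$-sum scheme on $n$ inputs over $\mathcal F^*$ has error at least some $c(\Sigma,K)>0$ on it. Lemma B.2 completes the proof. ∎

## E Proof of Theorem 4.5

Call a Lipschitz map $\Phi:[0,1]\to\mathbb R^K$ with right derivative $\Phi'$ *$T$-regular* if every set $\{y\in[0,1):\langle\mathbf a,\Phi'(y)\rangle>b\}$ is a union of at most $T$ intervals. This property survives restriction to a subinterval and rescaling.

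For any fixed values of the sums, the functions in Lemma B.3 form a $T$-regular map with $T=2^{O(K^2)}$. For ReLU this holds because each neuron at most doubles the number of linear pieces.

For the smooth activations we use Khovanskii's bound [11]. Suppose that analytic functions $g_1,\dots,g_l$ on $\mathbb R$ satisfy $g_i'=P_i(y,g_1,\dots,g_i)$ for polynomials $P_i$ of degree at most $D$. Then a polynomial of degree at most $D$ in $y,g_1,\dots,g_l$ has at most $2^{l(l-1)/2}D(2D)^l$ simple zeros. Let $g_i$ be the output of neuron $i$, or the sigmoid of its input if it is a softplus neuron. By the chain rule, the bound applies to $\langle\mathbf a,\Phi'\rangle-b$ with $l<K$ and $D=2K$. Approaching $b$ from above through regular values gives the claimed $T$.

We write $\mathrm{TV}$ for the total variation distance between laws.

**Lemma E.1.** *Let $\Phi:[0,1]\to\mathbb R^K$ be $T$-regular, let $B\ge K$ and $m\ge1$, and let $W=\sum_{j=1}^B\Phi(Y_j)$ for independent $Y_j\sim\mathcal U([0,1])$. Let $I=[t,t+1/N)$ be a uniformly random cell of the partition of $[0,1)$ into $N$ equal cells. Then*
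$$\mathbb E_I\sup_{\mathbf z\in I^m}\mathrm{TV}\Big(W+\sum_{i=1}^m\Phi(z_i),\;W+m\Phi(t)\Big)\le\frac K{B+1}+\frac{2^{O(B)}Tm}N.$$

*Proof.* Let $P=\{\sum_j\lambda_j\Phi'(Y_j):|\lambda_j|\le1\}$. Among any $B+1$ vectors in $\mathbb R^K$, all but at most $K$ are combinations of the others with coefficients in $[-1,1]$, as a basis of maximal volume shows. By exchangeability, a further uniform point $y$ has $\Phi'(y)\notin P$ with probability at most $K/(B+1)$. The polytope $P$ is defined by $2^{O(B)}$ inequalities, so these points $y$ form $2^{O(B)}T$ intervals. Thus
$$\Pr[\Phi'(I)\not\subseteq P]\le\frac K{B+1}+\frac{2^{O(B)}T}N.\tag{5}$$

Fix $I$ and $\mathbf z$, and put $\mathbf v=\frac Nm\sum_i(\Phi(z_i)-\Phi(t))$. If $\Phi'(I)\subseteq P$, then $\mathbf v\in P$ by convexity.

In the matrix with columns $\Phi'(Y_j)$, choose a nonzero minor of maximal order, and among these one of maximal absolute value. Break ties in a fixed order. Its columns form a basis in which every column has coefficients in $[-1,1]$. Let $E$ be the event that $\mathbf v$ is a combination of these basis columns with coefficients $\lambda_j\in[-B,B]$. Then $E$ holds whenever $\mathbf v\in P$. Set $\lambda_j=0$ for all other columns, and $\lambda=0$ outside $E$.

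Fix all the variables except $Y_j$, and let $b>0$. By Cramer's rule, each condition $\pm\lambda_j>b$ is determined by the signs of $2^{O(B)}$ linear combinations of minors of $[\Phi'(Y_1),\dots,\Phi'(Y_B),\mathbf v]$. Each combination is affine in $\Phi'(Y_j)$. Hence each condition defines a union of $2^{O(B)}T$ intervals.

Let $g:\mathbb R^K\to[0,1]$ be $C^1$. The integral of $\partial_{Y_j}g(W)$ over any interval has absolute value at most $1$. Writing $\lambda_j=\int_0^B(\mathbf 1\{\lambda_j>b\}-\mathbf 1\{\lambda_j<-b\})\,\mathrm db$, we obtain
$$\big|\mathbb E[\mathbf 1_E\langle\nabla g(W),\mathbf v\rangle]\big|=\Big|\sum_j\mathbb E[\lambda_j\,\partial_{Y_j}g(W)]\Big|\le2^{O(B)}T.$$
Apply this to $g(\cdot+\tau\mathbf v)$ and integrate over $\tau\in[0,m/N]$. Taking the supremum over $g$ gives
$$\mathrm{TV}\big(W+\tfrac mN\mathbf v,\,W\big)\le\Pr[\Phi'(I)\not\subseteq P\mid I]+2^{O(B)}Tm/N.$$
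The right-hand side does not depend on $\mathbf z$. Averaging over $I$ and using (5) finishes the proof. ∎

**A hard distribution.** Let $B=100K^2$ and $n=2KB+1$. Since $k>KB$, Lemmas B.2 and B.3 reduce the theorem to a lower bound of $2^{-O(K^6)}$ for the median of $n$ inputs. We may assume that, for all values of the sums, the summed functions form a $T$-regular map. Choose an integer $N=2^{O(K^2)}$, at least $10$, so that the bound in Lemma E.1 is at most $1/(50K)$ for all $m\le n$.

Let $J_0=[0,1)$. For $j=1,\dots,K$, draw a *batch* of $B$ independent uniform points of $J_{j-1}$, and independently let $J_j$ be a random one of its $N$ equal cells. Finally, let $J_{K+1}$ be a random cell of $J_K$, and draw the last $KB+1$ points uniformly from it. The median of all $n$ points lies in $J_{K+1}$. Let $D_j$ denote everything drawn after $J_j$.

**Claim.** For $0\le j\le K$, the law of $(J_j,D_j,s_{\le j})$ is within total variation $j/(50K)$ of an *ideal* law. By this we mean that $(J_j,D_j)$ has its true distribution, and that $s_{\le j}$ is independent of $D_j$ given $J_j$.

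This is trivial for $j=0$. For the step from $j-1$ to $j$, give the first $j-1$ batches to Alice and $D_{j-1}$ to Bob. Their data are independent given $J_{j-1}$. Let $u_i$ be Bob's part of the sum $s_i$, and imagine that both players announce their parts in every round. Each announcement is a function of one player's data and earlier announcements, so it preserves conditional independence. Hence Alice's data are independent of Bob's given $(J_{j-1},s_{<j},u_{<j})$.

It follows that $s_j$ can be generated from $(J_{j-1},D_{j-1},s_{<j})$ in two stages. First compute $\mathbf u=(u_1,\dots,u_j)$. Then apply a Markov kernel that reads only $(J_{j-1},s_{<j},\mathbf u)$.

Replace the law of $(J_{j-1},D_{j-1},s_{<j})$ by its ideal law, at cost $(j-1)/(50K)$. Given $(J_{j-1},s_{<j})$, the first $j$ summed functions now form a fixed $T$-regular map $\Phi$, and $D_{j-1}$ has its true distribution given $J_{j-1}$. We have $\mathbf u=W+\sum_{i=1}^m\Phi(z_i)$. Here $W$ comes from batch $j$ and is independent of $(J_j,D_j)$, and the $z_i\in J_j$ are the later points.

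By Lemma E.1, replacing $\mathbf u$ with $W+m\Phi(\min J_j)$ changes the law of $(J_j,D_j,s_{<j},\mathbf u)$ by at most $1/(50K)$. After this replacement, the kernel produces $s_{\le j}$ independently of $D_j$ given $J_j$. This proves the claim.

**Conclusion.** Under the ideal law for $j=K$, the output is independent of $J_{K+1}$ given $J_K$. It is within $N^{-K-1}$ of at most four of the $N$ possible cells. Under the true law, it therefore misses the median by at least $N^{-K-1}$ with probability at least $1-4/N-1/50\ge1/2$.

The hard distribution has density at most $N^{(K+1)n}$ on $[0,1]^n$. So the error under the uniform distribution is at least
$$\tfrac12N^{-(K+1)(n+2)}=2^{-O(K^6)}.$$
∎
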